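# FIXED-FEATURE DIFFUSION MODELS BRING BACK THE CURSE OF DIMENSIONALITY FOR MIXED-SMOOTH DENSITIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A diffusion model learns a distribution through its score, which depends nonlinearly on the density. We determine what this nonlinearity costs when the density has mixed smoothness $s$ and the score is fitted by a linear method: sparse grids, any other fixed dictionary, or kernel ridge regression. Sparse-grid scores are known to achieve a dimension-free exponent on the torus for $s>1/2$. We prove that this threshold is sharp, and that the phenomenon disappears under standard Gaussian noising on $\mathbb R^d$. Up to logarithms, the best squared Hellinger risk among all linear score models obeying a standard leverage condition is $n^{-2s/(2s+d_*)}$ on the torus, where $d_*=1+(d-1)(1-2s)_+$. On $\mathbb R^d$ it is $n^{-s/(s+d)}$ for every $s>0$. ReLU networks trained with the same loss have dimension-free exponents in both settings. The lower bounds apply to the generated law itself. They follow from a closure theorem: a linear score model that generates several frequencies correctly must represent all their sums.

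## 1 INTRODUCTION

Score-based diffusion models (Ho et al., 2020; Song et al., 2021) turn density estimation into a family of regression problems. Oko et al. (2023) showed that they are nearly minimax over isotropic Besov classes, where rates deteriorate with the dimension.

Anonymous (2027), cited below as [A], obtained a dimension-free exponent under dominating mixed smoothness by fitting the score on a sparse grid. That theorem covers the whole class when the domain is the torus and $s>1/2$. For $s\le1/2$ it assumes regularity of the score. Remark N.6 of [A] leaves open whether this regularity holds on the whole class. It also notes that a failure would not by itself imply a bad sampler, since the Girsanov bound cannot be reversed.

Behind this lies a general question. A linear projection estimator of the *density* is minimax on the periodic mixed-smooth class [A, Proposition N.5]. *When does a linear estimator of the score inherit this ability to break the curse?*

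An answer requires a lower bound on the generated law that holds for every feature space. A large score error is not enough. Errors can be invisible to the marginals (Khelifa et al., 2026b) or cancel across noise levels. The sampler also composes its drifts, so it can create interactions that none of its features contains.

**Positioning.** The table gives squared Hellinger risks up to logarithms. The middle column is sharp.

| Setting | Best admissible linear score model | ReLU score networks |
|---|---|---|
| Torus, $s\ge1/2$ | $n^{-2s/(2s+1)}$ ([A] for $s>1/2$) | $n^{-2s/(2s+1)}$ |
| **Torus, $s<1/2$** | $n^{-2s/(2s+d_*)}$ | $n^{-2s/(2s+1)}$ |
| **Gaussian, all $s>0$** | $n^{-s/(s+d)}$ | at most $n^{-s/(s+1)}$ |

Wang (2026) bounds the *score* error of fixed dictionaries from below, and Dogariu & Bruna (2026) do so for shallow networks. Khelifa et al. (2026a) give lower bounds on the output error in terms of an observability coefficient. The closest end-to-end result is that of Latourelle-Vigeant et al. (2026), who show that inner-product kernels generate asymptotically Gaussian laws when $n\asymp d$. Our bounds allow arbitrary features and give exact exponents.

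Classical gaps between linear and nonlinear estimators exploit spatial inhomogeneity (Donoho & Johnstone, 1998; Suzuki, 2019). Here the gap is created by passing to the score. Its analytic source is the failure of Moser-type product inequalities in mixed spaces, discovered by Nguyen & Sickel (2016). Our final dimension count follows Barron (1993).

### 1.1 Contributions

- **Exact rates for linear diffusion models** (Theorems 1, 2 and 5), in terms of both model size and sample size. The lower bounds hold for every radius and density envelope.
- **A reduction from distribution error to score representation** (Theorem 4). With infinite data it needs no regularity of the features.
- **A superpolynomial gap in high dimension** (Theorem 3), on additive densities with only $2d$ parameters.
- **The low-smoothness question of [A]** (Corollary 2). The score condition fails on the class for every $d\ge2$ and $s<1/2$. For $s<(d-2)/(2d-2)$, the total-variation rate fails as well.

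## 2 MIXED-SMOOTH MODEL AND PRELIMINARIES

### 2.1 Setup and notation

We treat two forward processes, each with generator $\mathcal L$ and invariant law $\pi$.

- **(T)** The domain is $\mathbb T^d$, $\pi$ is uniform, and $\mathcal L=\frac12\Delta$.
- **(G)** The domain is $\mathbb R^d$, $\pi$ is standard Gaussian, and $\mathcal L=\frac12\Delta-\frac12x\cdot\nabla$.

We identify laws with their Lebesgue densities and write $Q(\phi)=\int\phi\,dQ$. Unmarked norms and inner products of functions are those of $L^2(\pi)$. The semigroup $P_t=e^{t\mathcal L}$ is self-adjoint and satisfies

$$\int_0^\infty\|\nabla P_tg\|^2dt\le\|g\|^2.\tag{1}$$

For a target $p=f\pi$, put $f_t=P_tf$, $p_t=f_t\pi$ and $\mathbf s_t=\nabla\log f_t$. In (G), this is the usual score with its known Gaussian part removed.

The space $H^s_{\rm mix}$ has Fourier weight $\prod_r(1+\xi_r^2)^{s/2}$, with respect to Lebesgue measure. Fix $s,R>0$ and $0<\underline p<1<\overline p$. The class of targets is

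$$\mathcal B=\Big\{p:\ \int p=1,\quad \underline p\,\pi\le p\le\overline p\,\pi,\quad\|p-\pi\|_{H^s_{\rm mix}}\le R\Big\}.$$

In (T), this is the class of [A], up to norm equivalence and a change of radius.

We use $\mathrm{Hel}^2(p,q)=\int(\sqrt p-\sqrt q)^2$, so that $\frac12\mathrm{Hel}^2\le\mathrm{TV}\le\mathrm{Hel}$. Except in Theorem 3, $d\ge2$ is fixed and constants depend on $(s,d,R,\underline p,\overline p)$. The symbols $\widetilde O$ and $\widetilde\Theta$ hide powers of logarithms.

### 2.2 Training data and sampler

As in [A], each observation $X_i\sim p$ has one noise draw $Z_i\sim N(0,I)$. Its noisy version $Y_{i,t}$ is $X_i+\sqrt tZ_i\bmod1$ in (T), and $e^{-t/2}X_i+\sqrt{1-e^{-t}}Z_i$ in (G). The response is $U_{i,t}=\nabla_y\log K_t(X_i,Y_{i,t})$, where $K_t$ is the kernel of $P_t$ with respect to $\pi$. Then $\mathbb E[U\mid Y]=\mathbf s_t(Y)$.

When $p=\pi$, the response is independent of $Y$, centered, and sub-Gaussian with variance proxy $1/t$. Indeed, in (G) it is $N(0,I/(e^t-1))$, and in (T) it is $-t^{-1/2}\mathbb E[Z\mid\sqrt tZ\bmod1]$. For general $p$, its conditional law is at most $\overline p/\underline p$ times this law. In particular, $|\mathbf s_t|\le Ct^{-1/2}$.

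Given a drift $b$, the sampler starts from $\pi$ at level $\bar t$. It follows the generator $\mathcal L+b_t\cdot\nabla$ as $t$ decreases to $\underline t\ge0$. Any weak solution is allowed.

### 2.3 Linear score models

A *linear model* consists of $\underline t$, $\bar t$ and, for each level between them, a separable Hilbert space $\mathcal H_t$ of vector fields with

$$\|v\|_{\mathcal H_t}^2=\|v\|^2+\mathrm{pen}_t(v).$$

Here $\mathrm{pen}_t$ is a nonnegative quadratic form. The model is measurable in $t$ and is chosen before the data are seen. Zero penalty gives least squares on a fixed dictionary. A multiple of a squared RKHS norm gives kernel ridge regression.

For an orthonormal basis $(v_l)$ of $\mathcal H_t$, define

$$S_tg=\sum_l\langle g,v_l\rangle v_l,\qquad\kappa_t(x)=\sum_l|v_l(x)|^2.$$

Then $0\preceq S_t\preceq I$ on $L^2(\pi)$. We set $S_t=0$, and all fitted drifts to zero, outside $[\underline t,\bar t]$. The *degrees of freedom* and the *leverage* are

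$$\mathrm{df}=\sup_t\operatorname{tr}S_t=\sup_t\int\kappa_t\,d\pi,\qquad\kappa=\sup_{t,x}\kappa_t(x).$$

Thus $\mathrm{df}$ is the number of features, or the usual effective dimension of the kernel. The population and empirical fits are

$$b_t=\arg\min_{v\in\mathcal H_t}\int|v-\mathbf s_t|^2dp_t+\mathrm{pen}_t(v),$$

$$\hat b_t=\arg\min_{v\in\mathcal H_t}\frac1n\sum_i|v(Y_{i,t})-U_{i,t}|^2+\mathrm{pen}_t(v).$$

As a safeguard, $\hat b_t$ is set to zero unless the quadratic part of the empirical objective dominates $\frac14\underline p\|v\|^2_{\mathcal H_t}$. The two output laws are denoted by $Q$ and $\widehat Q$.

A model is *admissible* at sample size $n$ if

$$\kappa\le n/\log^4n,\qquad\log(\bar t/\underline t)\le\log^2n.$$

Up to logarithms, the first condition is the usual one for concentration of the Gram operator. The estimator of [A] satisfies both.

## 3 LOWER BOUNDS FOR LINEAR DIFFUSION MODELS

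**Hard family.** Take a small cube $B$ of side $\ell$ and frequencies $k_1,\dots,k_d$ of order $N$. The hard targets are essentially

$$f(x)=1+\varepsilon\mathbf 1_B(x)\sum_{r=1}^d\cos(k_rx_r+\theta_r).$$

Each summand oscillates in one coordinate, so it is cheap in the mixed norm. The logarithm of $f$ contains the product of all $d$ cosines.

**Theorem 1 (Infinite data).** *For all large $m$, every linear model with $\mathrm{df}\le m$ satisfies*

$$\sup_{p\in\mathcal B}\mathrm{Hel}^2(Q,p)\ge\begin{cases}c\,m^{-2s/d_*}&\text{in (T), for }s<1/2,\\ m^{-s/d}(\log m)^{-C}&\text{in (G), for every }s>0.\end{cases}$$

**Theorem 2 (Finite data).** *For all large $n$, every admissible model satisfies the following. In (T), for $s<1/2$,*

$$\sup_{\mathcal B}\mathbb E\,\mathrm{Hel}^2(\widehat Q,p)\ge c(n\log n)^{-\frac{2s}{2s+d_*}},\qquad\sup_{\mathcal B}\mathbb E\,\mathrm{TV}(\widehat Q,p)\ge c(n\log n)^{-\frac{2s}{4s+d_*}}.$$

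*In (G), for every $s>0$, both risks are at least $n^{-s/(s+d)}(\log n)^{-C}$.*

**Proof sketch.** There are about $N^d$ orthogonal choices of cube and frequency vector in (T). By Theorem 4, a model that misses one of them incurs error of order $\pi(B)$.

In (T), the perturbation has norm about $N^s\ell^{d_*/2}$, which allows $\pi(B)\asymp N^{-2sd/d_*}$. In (G), we place $B$ where the Gaussian density is about $N^{-s}$. A relative perturbation of constant size is then affordable for every $s$.

For Theorem 2 in (T), we also show that representing $N^d$ directions puts noise of size about $\sqrt{N^d/n}$ into the output. Appendices D and E give the details.

**Growing dimension.** A gap remains on the torus even for analytic targets. Let $\mathcal A_d$ consist of the members of $\mathcal B$ of the form $1+\sum_r\alpha_r\cos(2\pi x_r+\theta_r)$. Estimating their $2d$ Fourier coefficients gives $L^2$ error $O(\sqrt{d/n})$.

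**Theorem 3 (Superpolynomial gap).** *In (T), for every $s>0$ and integer $K\ge1$, there is $c>0$, independent of $d$, with the following property. For all large $d$, every linear model with $\mathrm{df}\le d^K$ has $\sup_{\mathcal A_d}\mathrm{Hel}^2(Q,p)\ge c$. The same bound holds in expectation for every admissible model with $n\le d^K$ and $n$ large.*

Unlike in the polynomial barrier for kernel regression (Ghorbani et al., 2021), these target functions contain no interactions.

## 4 FROM DISTRIBUTION ERROR TO SCORE REPRESENTATION

### 4.1 A one-sided Girsanov inequality

**Lemma 1.** *Let $\underline p\le f\le\overline p$. Let $b$ be any drift vanishing above $\bar t$, with $\int\|b_t\|^2dt<\infty$ and output $Q$. Put $\mathbf e_t=b_t-\mathbf s_t$. For bounded $\phi\ge0$ and $u_t=P_{t-\underline t}(\phi f_{\underline t})/f_t$,*

$$Q(\phi)-p_{\underline t}(\phi)\ge\int_{\underline t}^\infty\!\!\int\Big(\mathbf e_t\cdot\nabla u_t-\tfrac12u_t|\mathbf e_t|^2\Big)dp_t\,dt.\tag{2}$$

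*Moreover, $\mathrm{Hel}^2(Q,p_{\underline t})\le\frac12\int_{\underline t}^\infty\int|\mathbf e_t|^2dp_t\,dt$.*

The second claim is the usual Girsanov bound (Chen et al., 2023; Oko et al., 2023). The first uses the tangent inequality $z\ge1+\log z$, familiar from variational inference. Its remainder is weighted by $u_t$, so a localized test function is charged only for its own share of the estimation noise.

### 4.2 The closure theorem

Fix an integer $J$. A *packet* consists of a set $B$ of mass $\mu=\pi(B)$, a window $0\le\omega\le2$, a scale $N$, and orthogonal vectors $\mathbf k_1,\dots,\mathbf k_J$ with $N\le|\mathbf k_r|\le2N$. For $\nu\in\mathbb Z^J$, put

$$\mathbf k_\nu=\sum_r\nu_r\mathbf k_r,\qquad\lambda_\nu=\tfrac12|\mathbf k_\nu|^2,\qquad\chi_\nu=\mathbf 1_Be^{i\mathbf k_\nu\cdot x},\qquad E_\nu=i\mathbf k_\nu\chi_\nu.$$

A sequence of packets is *regular* if it satisfies two conditions.

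- **(P1)** We have $\int\omega e^{i\mathbf k_r\cdot x}d\pi=0$ for all $r$, and $\|\omega-\mathbf 1_B\|=o(\sqrt\mu)$.
- **(P2)** For each fixed $\nu\ne0$, there are smooth compactly supported functions $\psi$ with
$$\|\psi-\chi_\nu\|+N^{-1}\|\nabla\psi-E_\nu\|+N^{-2}\|(\mathcal L+\lambda_\nu)\psi\|=o(\sqrt\mu).$$

The associated targets are

$$p^{\varepsilon,\theta}=\Big(1+\varepsilon\omega\sum_{r=1}^J\cos(\mathbf k_r\cdot x+\theta_r)\Big)\pi,\qquad0<\varepsilon\le\varepsilon_0.$$

Here $\varepsilon_0>0$ is any fixed number with $2J\varepsilon_0\le\min(\frac12,1-\underline p,\overline p-1)$.

Extend $S_t$ complex-linearly. The fraction of $E_\nu$ missed by the model, and its average over the relevant noise levels, are

$$r_\nu(t)=\frac{\langle(I-S_t)E_\nu,E_\nu\rangle}{\|E_\nu\|^2}\in[0,1],\qquad\rho_\nu=N^2\int_0^\infty e^{-N^2t}r_\nu(t)\,dt.$$

**Theorem 4 (Closure).** *Take a regular sequence of packets and any sequence of linear models. The dimension may vary along the sequence. If*

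$$\sup_{\varepsilon,\theta}\mathrm{Hel}^2(Q,p^{\varepsilon,\theta})=o(\mu),$$

*where $Q$ is fitted to the target in question, then $\rho_\nu\to0$ for every $\nu\ne0$. The same holds with $\mathbb E\,\mathrm{Hel}^2(\widehat Q,\cdot)$ for admissible models and $n\to\infty$.*

The proof, in Appendix C, is an induction on $|\nu|_1$. Once all lower-order frequencies are represented, the leading score error is $I-S_t$ applied to the next Taylor term. Averaging (2) over the phases turns its effect on the output into the nonnegative quantity $\langle(I-S_t)E_\nu,E_\nu\rangle$. This sign rules out both invisibility and cancellation.

## 5 MATCHING UPPER BOUNDS

**Theorem 5 (Linear upper bounds).** *For every $s>0$, there are least-squares models with $\mathrm{df}\le m$, and admissible least-squares models at sample size $n$, such that uniformly over $\mathcal B$:*

- *in (T), $\mathrm{Hel}^2(Q,p)=\widetilde O(m^{-2s/d_*})$ and $\mathbb E\,\mathrm{Hel}^2(\widehat Q,p)=\widetilde O(n^{-2s/(2s+d_*)})$;*
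- *in (G), $\mathrm{Hel}^2(Q,p)=\widetilde O(m^{-s/d})$ and $\mathbb E\,\mathrm{Hel}^2(\widehat Q,p)=\widetilde O(n^{-s/(s+d)})$.*

In (T), the model is a hyperbolic cross. The new ingredient is that the score retains mixed smoothness $s/d_*$, up to logarithms (Lemma 4). In (G), the model is a full grid and the proof uses only the isotropic $H^s$ norm. There, mixed smoothness does not improve the exponent of linear models at all.

**Corollary 1 (Linear minimax rate).** *For every $s>0$,*

$$\inf_{\rm admissible}\ \sup_{p\in\mathcal B}\mathbb E\,\mathrm{Hel}^2(\widehat Q,p)=\begin{cases}\widetilde\Theta(n^{-2s/(2s+d_*)})&\text{in (T)},\\ \widetilde\Theta(n^{-s/(s+d)})&\text{in (G)}.\end{cases}$$

*Proof.* Combine Theorems 2 and 5. In (T) with $s\ge1/2$, use the information-theoretic lower bound [A, Theorem 1]. ∎

**Corollary 2 (The sparse-grid estimator of [A]).** *For $d\ge2$ and $s<1/2$, the score-approximation constant $A_s$ of [A, equation (25)] is unbounded on the class. If $s<(d-2)/(2d-2)$, the estimator of [A, Theorem 3] misses the TV minimax rate by a power of $n$.*

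*Proof.* A uniform bound on $A_s$ would give $\mathrm{Hel}^2=\widetilde O(m^{-2s})$ by (11) below, contradicting Theorem 1. The second condition on $s$ says that $d_*>2$, so $2s/(4s+d_*)<s/(2s+1)$. The estimator agrees with $\widehat Q$ on its certificate event, whose complement has probability $O(1/n)$. Apply Theorem 2. ∎

The theorems of [A] are not contradicted, but their score hypothesis cannot be dropped.

The next result completes the separation. It combines standard tools, following Suzuki (2019) and Oko et al. (2023).

**Proposition 1 (ReLU networks).** *For every $s>0$, levelwise empirical score matching over a suitable class of ReLU networks has squared Hellinger risk $\widetilde O(n^{-2s/(2s+1)})$ in (T) and $\widetilde O(n^{-s/(s+1)})$ in (G), uniformly over $\mathcal B$.*

## 6 DISCUSSION AND LIMITATIONS

**What the network adds.** The approximating network in Proposition 1 forms two hyperbolic-cross expansions and divides one by the other. The lower bounds show that the sampler cannot supply this division when a linear model omits it.

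**Scope.** The models are fitted separately at each level, with features and penalties fixed in advance. We do not cover data-driven model selection, parameters shared across levels, or deterministic samplers. Theorem 2 assumes admissibility and one noise draw per observation. Theorem 1 involves neither restriction. Proposition 1 assumes exact minimization.

**Other open directions.** The exponents are exact for Hellinger loss. In total variation, our bounds establish the curse but leave a gap between the upper and lower exponents.

## 7 CONCLUSION

Structure that makes a density easy for linear methods need not make it easy for linear diffusion models. For mixed smoothness, the advantage transfers on the torus exactly when $s\ge1/2$. Under Gaussian noising it does not transfer for any $s$. In both settings, a nonlinear score model restores a dimension-free exponent.

## REFERENCES

[A] Anonymous. Diffusion models break the curse of dimensionality for mixed-smooth Besov densities. Submitted to ICLR, 2027.

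A. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inf. Theory*, 1993.

S. Chen, S. Chewi, J. Li, Y. Li, A. Salim, and A. Zhang. Sampling is as easy as learning the score. *ICLR*, 2023.

E. Dogariu and J. Bruna. Barron optimal transport I: Generative modeling. arXiv:2610.10875, 2026.

D. Donoho and I. Johnstone. Minimax estimation via wavelet shrinkage. *Ann. Statist.*, 1998.

D. Elbrächter, D. Perekrestenko, P. Grohs, and H. Bölcskei. Deep neural network approximation theory. *IEEE Trans. Inf. Theory*, 2021.

S. Fischer and I. Steinwart. Sobolev norm learning rates for regularized least-squares algorithms. *JMLR*, 2020.

B. Ghorbani, S. Mei, T. Misiakiewicz, and A. Montanari. Linearized two-layers neural networks in high dimension. *Ann. Statist.*, 2021.

J. Ho, A. Jain, and P. Abbeel. Denoising diffusion probabilistic models. *NeurIPS*, 2020.

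N. Khelifa, R. Turner, and R. Venkataramanan. Quantifying error propagation and model collapse in diffusion models. arXiv:2602.16601, 2026a.

N. Khelifa, R. Turner, and R. Venkataramanan. Diffusion models observe only gradients. arXiv:2606.06179, 2026b.

H. Latourelle-Vigeant, S. Chewi, A.-A. Pooladian, J. Sous, and T. Misiakiewicz. Generalization, memorization, and overfitting for diffusion models trained in the lazy high-dimensional regime. arXiv:2608.23938, 2026.

S. Minsker. On some extensions of Bernstein's inequality for self-adjoint operators. *Statist. Probab. Lett.*, 2017.

V. K. Nguyen and W. Sickel. Pointwise multipliers for Sobolev and Besov spaces of dominating mixed smoothness. arXiv:1608.03414, 2016.

K. Oko, S. Akiyama, and T. Suzuki. Diffusion models are minimax optimal distribution estimators. *ICML*, 2023.

Y. Song, J. Sohl-Dickstein, D. Kingma, A. Kumar, S. Ermon, and B. Poole. Score-based generative modeling through stochastic differential equations. *ICLR*, 2021.

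T. Suzuki. Adaptivity of deep ReLU network for learning in Besov and mixed smooth Besov spaces. *ICLR*, 2019.

R. Wang. Denoising is Stein. arXiv:2611.04043, 2026.

D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks*, 2017.

# APPENDIX

## A PROOF OF LEMMA 1

Since $\pi$ is stationary, we may start the sampler at any level $T\ge\bar t$. Let $\mathbb W$ be the law of its path $(x_t)$ when $b=0$, and let $W$ be the driving Brownian motion. Stochastic integrals run in the direction of sampling. Put

$$D_b=\exp\Big(\int b\cdot dW-\frac12\int|b|^2\Big).$$

Stop the sampler when $\int|b|^2$ reaches a threshold, apply Girsanov's theorem, and let the threshold grow. This shows that its path law dominates $D_b\mathbb W$.

The true reverse process has law $\mathbb P=f_{\underline t}(x_{\underline t})\mathbb W$, which equals $f_T(x_T)D_{\mathbf s}\mathbb W$ by Itô's formula. With $D=D_b/(f_T(x_T)D_{\mathbf s})$, we obtain

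$$Q(\phi)\ge\mathbb E_{\mathbb P}[\phi(x_{\underline t})D]\ge\mathbb E_{\mathbb P}[\phi(x_{\underline t})(1+\log D)].$$

In terms of the $\mathbb P$-Brownian motion $W^{\mathbb P}$,

$$\log D=\int\mathbf e\cdot dW^{\mathbb P}-\frac12\int|\mathbf e|^2-\log f_T(x_T).$$

The process $u_t(x_t)$ is a bounded $\mathbb P$-martingale with differential $\nabla u_t\cdot dW^{\mathbb P}$ and final value $\phi(x_{\underline t})$. Apply the Itô isometry and let $T\to\infty$. Since $\|f_T-1\|\to0$, this gives (2).

For the last claim, data processing gives $\mathrm{Hel}^2\le2-2\mathbb E_{\mathbb P}\sqrt D\le-\mathbb E_{\mathbb P}\log D$. ∎

## B POPULATION AND EMPIRICAL FITS

**Lemma 2.** *The population error $\mathbf e_t=b_t-\mathbf s_t$ satisfies $\|\mathbf e_t\|\le C\|\mathbf s_t\|$ and*

$$\mathbf e_t=-(I-S_t)\mathbf s_t-S_t[(f_t-1)\mathbf e_t].\tag{3}$$

*For admissible models and large $n$, we can write $\hat b_t=b_t+\zeta_t+\xi_t$, where*

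$$\mathbb E\xi_t(x)=0,\qquad\mathbb E|\xi_t(x)|^2\le\frac{C\kappa_t(x)}{nt},\qquad\mathbb E\|\zeta_t\|^2\le\frac{C\kappa}n\|\mathbf e_t\|^2+\frac C{n^2}\|\mathbf s_t\|^2.$$

*The constants depend only on the envelope.*

*Proof.* Fix $t$ and suppress it. Comparing the objective at $b$ and at $0$ gives the first bound.

Let $\Gamma$ be the operator of the penalty on $\mathcal H$. The map $S:L^2\to\mathcal H$ is the adjoint of the inclusion, so $\Gamma v=v-Sv$. The normal equation is $S[f_t\mathbf e]+\Gamma b=0$. Hence $b=S[b-f_t\mathbf e]$, which is (3).

Let $\Phi_y:\mathcal H\to\mathbb R^d$ be evaluation at $y$, so that $\|\Phi_y\|^2_{\rm HS}=\kappa_t(y)$. Put

$$\widehat G=\Gamma+\frac1n\sum_i\Phi_{Y_i}^*\Phi_{Y_i}.$$

Then $\mathbb E\widehat G\succeq\underline pI$.

We use the following operator Bernstein inequality (Minsker, 2017; Fischer & Steinwart, 2020). Suppose i.i.d. self-adjoint Hilbert–Schmidt operators have norm at most $\kappa$ and second moment at most $V$. Put $g=\log(2e\operatorname{tr}V/\|V\|)$. For $\tau\ge1$, with probability at least $1-2e^{-\tau}$, their sample mean is within $C(\kappa\tau g/n+\sqrt{\|V\|\tau g/n})$ of its expectation.

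Here we can take $\|V\|=\overline p\kappa$ and $\operatorname{tr}V\le\overline p\kappa(\kappa+1)$. Thus, for every fixed $K$,

$$\Pr\big(\|\widehat G-\mathbb E\widehat G\|_{\rm op}>C_K/\log n\big)\le n^{-K}.\tag{4}$$

On the event $\{\widehat G\succeq\frac14\underline pI\}$, set

$$\xi=\widehat G^{-1}\frac1n\sum_i\Phi_{Y_i}^*(U_i-\mathbf s(Y_i)),\qquad\zeta=-\widehat G^{-1}\Big(\frac1n\sum_i\Phi_{Y_i}^*\mathbf e(Y_i)+\Gamma b\Big).$$

Off this event, set $\xi=0$ and $\zeta=-b$.

Given the $Y_i$, the vector $\xi(x)$ is centered. Its second moment is at most $C(nt)^{-1}\operatorname{tr}(\Phi_x\widehat G^{-1}\Phi_x^*)$, which gives the bound on $\xi$.

The bracket in $\zeta$ is centered by the normal equation. Its second moment in $\mathcal H$ is at most $C\kappa\|\mathbf e\|^2/n$. Finally, (4) bounds the contribution of the complementary event. ∎

## C PROOF OF THE CLOSURE THEOREM

For time-dependent fields, write

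$$\|h\|_*^2=\mu^{-1}\int_{\underline t}^\infty\|h_t\|^2dt.$$

Remainders of fields are measured in this norm. All estimates are uniform in $\theta$ and $\varepsilon\le\varepsilon_0$, and no constant depends on $d$. We treat the empirical fit. For the population fit, take $\xi=\zeta=0$.

**Step 1: evolution of a packet.** For each $\nu\ne0$, we claim that

$$\sup_t\|P_t\chi_\nu-e^{-\lambda_\nu t}\chi_\nu\|^2+\int_0^\infty\|\nabla P_t\chi_\nu-e^{-\lambda_\nu t}E_\nu\|^2dt=o(\mu).\tag{5}$$

By contractivity, (1) and (P2), we may replace $\chi_\nu$ by $\psi$ and $E_\nu$ by $\nabla\psi$. For $a\ge0$ and $\lambda>0$,

$$|e^{-at}-e^{-\lambda t}|\le\frac{|a-\lambda|}\lambda,\qquad\int_0^\infty2a(e^{-at}-e^{-\lambda t})^2dt\le\frac{(a-\lambda)^2}{\lambda^2}.$$

By the spectral theorem, both resulting terms are at most $\lambda_\nu^{-2}\|(\mathcal L+\lambda_\nu)\psi\|^2=o(\mu)$. This proves (5).

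**Step 2: expansion of the score.** Put

$$g_t(x)=\sum_re^{-|\mathbf k_r|^2t/2}\cos(\mathbf k_r\cdot x+\theta_r).$$

Then $|g_t|\le J$ and $|\nabla g_t|\le2JNe^{-N^2t/2}$. By (P1), (1) and (5),

$$\nabla f_t=\varepsilon\mathbf 1_B\nabla g_t+o(1),\qquad\sup_t\|f_t-1-\varepsilon\mathbf 1_Bg_t\|=o(\sqrt\mu).$$

Both $f_t$ and $1+\varepsilon g_t$ are at least $1/2$. Hence $\mathbf s_t=\mathbf 1_B\nabla\log(1+\varepsilon g_t)+o(1)$. For fixed $j$, Taylor expansion gives

$$\mathbf s_t=-\sum_{l=1}^j\frac{(-\varepsilon)^l}l\sum_{0<|\nu|_1\le l}c_{l,\nu}(t)e^{i\nu\cdot\theta}E_\nu+O(\varepsilon^{j+1})+o(1).\tag{6}$$

The numbers $c_{l,\nu}=c_{l,-\nu}$ are the coefficients obtained by expanding $g_t^l$ in exponentials. They satisfy

$$0\le c_{l,\nu}(t)\le J^le^{-N^2t/2},\qquad c_{l,\nu}(t)\ge2^{-l}e^{-2lN^2t}\ \text{ when }|\nu|_1=l.$$

**Step 3: the leading error.** Suppose that $\rho_\nu\to0$ whenever $0<|\nu|_1<j$. This is vacuous for $j=1$. Since $(I-S_t)^2\preceq I-S_t$, each such $\nu$ satisfies

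$$\|c_{l,\nu}(I-S)E_\nu\|_*^2\le C\rho_\nu\to0.$$

Since $|f_t-1|\le2J\varepsilon\le1/2$, identity (3) gives $\|\mathbf e\|_*\le2\|(I-S)\mathbf s\|_*$. It then gives $\|\mathbf e+(I-S)\mathbf s\|_*\le C\varepsilon\|(I-S)\mathbf s\|_*$. Inserting (6),

$$\mathbf e_t=\frac{(-\varepsilon)^j}j\sum_{|\nu'|_1=j}c_{j,\nu'}(t)e^{i\nu'\cdot\theta}(I-S_t)E_{\nu'}+O(\varepsilon^{j+1})+o(1).\tag{7}$$

**Step 4: testing the output.** Fix $\nu$ with $|\nu|_1=j$, and take

$$\phi=\mathbf 1_B\big(1+(-1)^j\cos(\mathbf k_\nu\cdot x+\nu\cdot\theta)\big).$$

Then $0\le\phi\le2$ and $0\le u_t\le2$. The identity $q-p=(\sqrt q-\sqrt p)^2+2\sqrt p(\sqrt q-\sqrt p)$ gives

$$|\widehat Q(\phi)-p(\phi)|\le2\,\mathrm{Hel}^2+4\sqrt{p(B)}\,\mathrm{Hel}.$$

By hypothesis, the expectation of this quantity is $o(\mu)$.

Apply (2) with error $\mathbf e+\zeta+\xi$, take expectations over the data, and divide by $\mu$. Lemma 2 and admissibility give

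$$\mathbb E\|\zeta\|_*^2=o(1),\qquad\int\sup_x\mathbb E|\xi_t(x)|^2dt=o(1).$$

Also $\int u_t\,dp_t=p_{\underline t}(\phi)\le3\mu$. The quadratic term is therefore $O(\varepsilon^{2j})+o(1)$.

In the linear term, $\xi$ has mean zero. Moreover,

$$f_t\nabla u_t=\nabla P_{t-\underline t}\phi+\nabla P_{t-\underline t}\big(\phi(f_{\underline t}-1)\big)-u_t\nabla f_t.$$

The last two fields are $O(\varepsilon)$ by (1). The first has norm at most $2$, so $\zeta$ contributes $o(1)$. By (5), the first field equals

$$\nabla P_{t-\underline t}\mathbf 1_B+(-1)^je^{-\lambda_\nu(t-\underline t)}\operatorname{Re}(e^{i\nu\cdot\theta}E_\nu)+o(1).$$

Pair this with (7) and average over uniform $\theta\in[0,2\pi]^J$. The pairing of the main term of (7) with $\nabla P_{t-\underline t}\mathbf 1_B$ averages to zero. In the other pairing, only $\nu'=\pm\nu$ survive. The averaged linear term is thus $\varepsilon^jI_\nu/j+O(\varepsilon^{j+1})+o(1)$, where

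$$I_\nu=|\mathbf k_\nu|^2\int_{\underline t}^\infty c_{j,\nu}(t)e^{-\lambda_\nu(t-\underline t)}r_\nu(t)\,dt\ge0.$$

It remains to account for early stopping. By (P1) and (5), the phase average of $(p_{\underline t}(\phi)-p(\phi))/\mu$ is

$$\mathbf 1_{\{j=1\}}\frac\varepsilon2(1-e^{-\lambda_\nu\underline t})+o(1).$$

Combining these estimates,

$$\frac{\varepsilon^j}jI_\nu+\mathbf 1_{\{j=1\}}\frac\varepsilon2(1-e^{-\lambda_\nu\underline t})\le C\varepsilon^{j+1}+o(1).$$

Neither $I_\nu$ nor $\underline t$ depends on $\varepsilon$. Take the upper limit along the sequence, divide by $\varepsilon^j$, and let $\varepsilon\downarrow0$. This gives $I_\nu\to0$. The case $j=1$ also gives $N^2\underline t\to0$.

By the lower bound on $c_{j,\nu}$, the function $\tau\mapsto r_\nu(\tau/N^2)$ tends to zero in measure on bounded intervals. It is bounded by one, so $\rho_\nu\to0$. This completes the induction. ∎

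## D LOWER BOUND DETAILS: FEASIBILITY AND COUNTING

We use Theorem 4 in the following form. Put $\mathbf 1=(1,\dots,1)$. If every model misses some packet, in the sense that $\rho_{\mathbf 1}\ge1/2$, then the worst-case squared Hellinger risk is eventually at least $c\mu$, uniformly over models. Otherwise, a sequence of models with risk $o(\mu)$ would contradict the theorem.

### D.1 Common construction

Take $J=d$, a cube $B$ of side $\ell$, and

$$k\in(2\pi/\ell)\mathbb Z^d\cap[N,2N]^d.$$

Let $\mathbf k_r$ be $k_r$ times the $r$th coordinate vector. In both settings below, $N\ell$ grows like a power of $N$, up to logarithms. There are $\asymp(N\ell)^d$ choices of $k$.

Let $w$ be $\mathbf 1_B$ convolved with a smooth product mollifier at scale $\ell/\log N$. Then $|\nabla w|=o(N)$ and $|\Delta w|=o(N^2)$. The set where $w\ne\mathbf 1_B$ has volume $o(|B|)$.

In both settings, $\pi$ will be asymptotically constant on the support of $w$. In (G), we will also have $|x|=o(N)$ there. Hence $\psi=we^{i\mathbf k_\nu\cdot x}$ verifies (P2), uniformly over the packets.

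### D.2 The torus

Let $s<1/2$ and $\ell=1/\lceil N^{2s/d_*}\rceil$. Let $B$ range over the grid cubes of side $\ell$, and take $\omega=\mathbf 1_B$. Then (P1) holds.

For an interval $I$ of length $\ell$, the Fourier coefficient of $\mathbf 1_Ie^{iax}$ at frequency $\xi$ has modulus at most $\min(\ell,2/|\xi-a|)$. Since $s<1/2$, summation gives

$$\|\mathbf 1_Ie^{iax}\|_{H^s}^2\le C\big(\ell|a|^{2s}+\ell^{1-2s}\big).$$

Mixed norms factor over tensor products, so

$$\|\mathbf 1_B\cos(k_rx_r+\theta_r)\|^2_{H^s_{\rm mix}}\le C\ell N^{2s}\ell^{(d-1)(1-2s)}=CN^{2s}\ell^{d_*}\le C.$$

All the targets therefore lie in $\mathcal B$ when $\varepsilon_0$ is small.

As $(B,k)$ varies, the $\asymp N^d$ fields $E_{\mathbf 1}$ are orthogonal. Consequently,

$$\sum_{B,k}(1-r_{\mathbf 1}(t))\le\operatorname{tr}S_t\le m.$$

Take $N^d=Cm$ with $C$ large, and integrate against $N^2e^{-N^2t}dt$. Some packet has $\rho_{\mathbf 1}\ge1/2$. Its mass is $\mu=\ell^d\asymp m^{-2s/d_*}$, which proves Theorem 1 in (T).

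### D.3 Gaussian noising

Let $\ell=1/\log N$ and $a=N^{-s}(\log N)^{-C_0}$. Center $B$ at a point $x_0$ with $\pi(x_0)=a$. Since $|x_0|\asymp\sqrt{\log N}$, we have $\pi=(1+o(1))a$ on the support of $w$. In particular, $\mu\sim a\ell^d$.

Take $\omega=aw/\pi$. The Fourier transform of $w$ vanishes at each $\mathbf k_r$, so (P1) holds. Also,

$$p^{\varepsilon,\theta}-\pi=\varepsilon aw\sum_r\cos(k_rx_r+\theta_r).$$

The mixed norm of $w$ is at most a power of $\log N$. Modulating one coordinate multiplies it by at most $CN^s$. The targets therefore lie in $\mathcal B$ when $C_0$ is large.

The fields $E_{\mathbf 1}$ are orthogonal in $L^2(B,dx)$ as $k$ varies. Applying Bessel's inequality to each basis field $v_l$ gives, for large $N$,

$$\sum_k(1-r_{\mathbf 1}(t))\le2\int_B\kappa_t\,d\pi\le2\min(\mathrm{df},\kappa\mu).$$

For Theorem 1, choose $N$ with $(N\ell)^d=Cm$. For Theorem 2, choose $N=n^{1/(s+d)}$, so that $\kappa\mu=o((N\ell)^d)$. In either case some packet has $\rho_{\mathbf 1}\ge1/2$. Since $\mu\sim N^{-s}(\log N)^{-C_0-d}$, both theorems follow in (G).

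### D.4 Proof of Theorem 3

Take $J=K+1$, $B=\mathbb T^d$, $\omega=1$ and $N=2\pi$. Let $\mathbf k_1,\dots,\mathbf k_J$ be $2\pi$ times distinct coordinate vectors. Conditions (P1) and (P2) hold with zero error. The targets lie in $\mathcal A_d$ for an $\varepsilon_0$ independent of $d$.

The $\binom d{K+1}$ resulting fields $E_{\mathbf 1}$ are orthogonal. For large $d$, their number exceeds $2d^K$, so one of them has $\rho_{\mathbf 1}\ge1/2$. Here $\mu=1$, which proves the population claim. For the empirical claim, use $\mathrm{df}\le\kappa\le n\le d^K$. ∎

## E ESTIMATION NOISE IN THE GENERATED LAW

We work in (T). For $k\in2\pi\mathbb Z^d$, put $\eta_k=e^{ik\cdot x}$, $\lambda_k=|k|^2/2$, and

$$\gamma_k=\int_{\underline t}^{\bar t}e^{-\lambda_k(2t-\underline t)}\langle S_t\nabla\eta_k,\nabla\eta_k\rangle\,dt\ge0.$$

**Lemma 3.** *Let $p=\pi$, let the model be admissible, and let $1\le N^d\le n/\log^2n$. If $\sum_ke^{-\lambda_k/N^2}\gamma_k\ge cN^d$, then for large $n$,*

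$$\mathbb E\,\mathrm{TV}(\widehat Q,\pi)\ge c'\sqrt{N^d/(n\log n)}.$$

*Proof.* We show that the output is tilted toward each training point. Delete the first observation from the empirical objective, keeping the factor $1/n$ and the safeguard. Call the resulting Gram operator $G'_t$ and the fit $b'_t$. Put $\delta=\hat b-b'$, and let $\mathbb E_1$ average over $(X_1,Z_1)$.

**Step 1: the reference sampler.** The responses are independent of the design at each level. As in Lemma 2, $b'_t(x)$ and $\hat b_t(x)$ are therefore conditionally sub-Gaussian with proxy $C\kappa/(nt)$. Thus

$$\mathbb E\exp\big(c\,t\log^4n\,|b'_t(x)|^2\big)\le2,\tag{8}$$

and the same holds for $\hat b$.

Let $(x_t)\sim\mathbb W$ be independent of the data. Put $V=\int|b'_t(x_t)|^2dt$ and $D'=D_{b'}$. Jensen's inequality, for the probability measure proportional to $dt/t$, gives $\mathbb E\exp(cV\log^2n)\le2$.

It follows that $D'\to1$ in probability. For $q\ge1$, we also have $\mathbb E(D')^q\le(\mathbb Ee^{2q^2V})^{1/2}$, so every fixed moment of $D'$ stays bounded. Hence

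$$\mathbb E\big[(D'-1)^2+(D')^2V\big]=o(1).\tag{9}$$

**Step 2: the influence of one observation.** Call a level $t$ *good* if

$$\|G'_t-I\|_{\rm op}\le\frac{C_K}{\log n},\qquad\int|b'_t|^2\mathbf 1_{\{t|b'_t|^2>1\}}\,dx\le\frac1{nt}.$$

By (4), (8) and Markov's inequality, each level is good with probability $1-O(n^{-K})$. We fix $K$ large.

At a good level neither safeguard is triggered. With $(Y,U)=(Y_{1,t},U_{1,t})$, the normal equations give

$$n\delta_t=(G'_t)^{-1}\Phi_Y^*M(Y)\big(U-b'_t(Y)\big),$$

where

$$M(y)=\big(I+n^{-1}\Phi_y(G'_t)^{-1}\Phi_y^*\big)^{-1}=I+O(\kappa/n).$$

The quantity $\|\Phi_x(G'_t)^{-1}\Phi_y^*\|^2_{\rm HS}$ is at most $C\kappa^2$, and its integral in $y$ is at most $C\kappa$. The second condition in the definition of a good level therefore gives

$$\mathbb E_1|\delta_t(x)|^2\le\frac{C\kappa}{n^2t}\qquad\text{for every }x.$$

Put $\delta^k_t=\mathbb E_1[\eta_k(X_1)\delta_t]$. We have

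$$\mathbb E_1[\eta_k(X_1)U\mid Y]=\nabla P_t\eta_k(Y),\qquad\mathbb E_1[\eta_k(X_1)\mid Y]=P_t\eta_k(Y).$$

At a good level, this yields

$$n\delta_t^k=e^{-\lambda_kt}(G'_t)^{-1}S_t\big[M(\nabla\eta_k-\eta_kb'_t)\big].$$

Since $S_t:L^2\to\mathcal H_t$ is a contraction,

$$\|n\delta^k_t-S_t\nabla P_t\eta_k\|\le\frac C{\log n}\|\nabla P_t\eta_k\|+C\|b'_t\|.$$

For the remaining levels, (8) gives $\mathbb E|\delta_t(x)|^8\le Ct^{-4}$. By Hölder's inequality, their contributions to the two expectations below are $O(n^{2-K/4}\log^2n)$. Using (1) and (8) on the good levels, we obtain, uniformly in $k$,

$$\mathbb E\Big[D'\!\int|\delta_t(x_t)|^2dt\Big]=o(1/n),\qquad\mathbb E\int_{\underline t}^{\bar t}\|n\delta_t^k-S_t\nabla P_t\eta_k\|^2dt=o(1).\tag{10}$$

**Step 3: the tilt.** Take

$$\phi(x)=K_{N^{-2}}(X_1,x)=\sum_ke^{-\lambda_k/N^2}\eta_k(X_1)\overline{\eta_k(x)}.$$

Then $\mathbb E_1\phi(x)=1$ and $0\le\phi\le\sum_ke^{-\lambda_k/N^2}\le CN^d$. Applying $z\ge1+\log z$ to $D_{\hat b}/D'$ gives

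$$\widehat Q(\phi)\ge\mathbb E_{\mathbb W}\Big[D'\phi(x_{\underline t})\Big(1+\int\delta\cdot dW-\int\delta\cdot b'-\frac12\int|\delta|^2\Big)\Big].$$

The first term has expectation $1$. The last has expectation $o(N^d/n)$ by (10). After applying $\mathbb E_1$, the middle terms equal $\sum_ke^{-\lambda_k/N^2}\Lambda_k(\delta^k)$, where

$$\Lambda_k(h)=\mathbb E_{\mathbb W}\Big[D'\,\overline{\eta_k(x_{\underline t})}\Big(\int h\cdot dW-\int h\cdot b'\Big)\Big].$$

If $b'$ were zero, this functional would be $h\mapsto\int\langle h_t,\nabla P_{t-\underline t}\eta_k\rangle dt$, which has norm at most one on $L^2(dt\,dx)$. By Cauchy–Schwarz and the Itô isometry, the two functionals differ in norm by at most

$$\|D'-1\|_{L^2(\mathbb W)}+\|D'\sqrt V\|_{L^2(\mathbb W)}.$$

Thus (9) and (10) give $n\,\mathbb E\Lambda_k(\delta^k)=\gamma_k+o(1)$, uniformly in $k$. By hypothesis,

$$\mathbb E\widehat Q(\phi)-1\ge cN^d/(2n)$$

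for large $n$.

**Step 4: total variation.** Let $\tilde p=n^{-1}\sum_iK_{N^{-2}}(X_i,\cdot)$. By exchangeability,

$$\mathbb E\widehat Q(\phi)-1=\mathbb E\int(\tilde p-1)\,d(\widehat Q-\pi).$$

Each summand of $n\tilde p$ has size and variance at most $CN^d$, and Lipschitz constant at most $CN^{d+1}$. Bernstein's inequality on a polynomial-size grid gives $\|\tilde p-1\|_\infty\le C\sqrt{N^d\log n/n}$ with probability at least $1-n^{-2}$. Hence

$$\frac{cN^d}{2n}\le C\sqrt{\frac{N^d\log n}n}\ \mathbb E\,\mathrm{TV}(\widehat Q,\pi)+\frac{CN^d}{n^2}.$$

This proves the lemma. ∎

**Proof of Theorem 2 in (T).** Use the packets of Appendix D.2, with $N$ chosen below. If one has $\rho_{\mathbf 1}\ge1/2$, both risks are at least $cN^{-2sd/d_*}$. Suppose that none does.

Let $\Pi$ project onto the span of the $\nabla\eta_k$ with $N/2\le|k|\le4\sqrt dN$. Outside this annulus, $|\lambda_k-\lambda_{\mathbf 1}|\ge cN|k|$. Condition (P2) therefore gives $\|(I-\Pi)E_{\mathbf 1}\|=o(\|E_{\mathbf 1}\|)$, uniformly over packets. By orthogonality,

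$$\sum_{\rm packets}(1-r_{\mathbf 1}(t))\le\operatorname{tr}(\Pi S_t\Pi)+o(N^d).$$

Integrating gives

$$N^2\int_0^\infty e^{-N^2t}\operatorname{tr}(\Pi S_t\Pi)\,dt\ge cN^d.$$

The trace is at most $CN^d$, so the levels $t\le T/N^2$ carry half of this lower bound for a fixed large $T$. On these levels, and for $k$ in the annulus, all exponential factors in $e^{-\lambda_k/N^2}\gamma_k$ are bounded below. The hypothesis of Lemma 3 follows.

In either case, using $\mathbb E\,\mathrm{Hel}^2\ge(\mathbb E\,\mathrm{TV})^2$,

$$\sup_{\mathcal B}\mathbb E\,\mathrm{Hel}^2\gtrsim\min\Big\{N^{-2sd/d_*},\frac{N^d}{n\log n}\Big\},\qquad\sup_{\mathcal B}\mathbb E\,\mathrm{TV}\gtrsim\min\Big\{N^{-2sd/d_*},\sqrt{\frac{N^d}{n\log n}}\Big\}.$$

Choose $N^d=(n\log n)^{d_*/(2s+d_*)}$ for the first bound and $N^d=(n\log n)^{d_*/(4s+d_*)}$ for the second. ∎

## F UPPER BOUNDS

### F.1 Reduction to approximation

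Take $\underline t=m^{-K}$ and $\bar t=K\log m$, with $K$ large. In the finite-sample statements, $\log m\asymp\log n$.

Both endpoint errors are negligible. By (1) and the spectral gap, $\int_{\bar t}^\infty\|\mathbf s_t\|^2dt\le Ce^{-\bar t}$. For early stopping, mollify $p$ at scale $h$. Sobolev regularity and the envelope show that this changes $p$ by $O(h^{\min(s,1)/2})$ in $L^1(dx)$. The forward flow contracts $L^1(dx)$ and moves the mollified density by $O(t/h^2)$. Taking $h=t^{1/4}$ gives $\mathrm{Hel}^2(p,p_t)\le Ct^c$.

Put $F_t=\sqrt t\,p_t\mathbf s_t$, so that $|F_t|\le Cp_t$. For least squares on a space $\mathcal V$, Lemmas 1 and 2 give, apart from the endpoint errors,

$$\mathbb E\,\mathrm{Hel}^2\le C\log m\,\Big(\sup_t\inf_{v\in\mathcal V}\int|v-F_t/p_t|^2dp_t+\frac{\mathrm{df}}n\Big).\tag{11}$$

The last term is absent for the population fit.

In (T), Fourier multiplier bounds show that $p_t$ and $F_t$ are bounded in $H^s_{\rm mix}$.

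In (G), $p_t$ is a dilation of $p$ convolved with a Gaussian, and $F_t=\sqrt t(\nabla p_t+xp_t)$. Use the same multiplier bounds for $t\le1$, and the Sobolev norms of the Gaussian kernel for $t\ge1$. After a smooth cutoff equal to one on $[-\log m,\log m]^d$, both functions have $H^s_{\rm mix}$ norm $\widetilde O(1)$. The same argument works for the isotropic norm.

### F.2 Score regularity on the torus

Give an integer frequency $\xi$ level $0$ if $\xi=0$, and level $1+\lfloor\log_2|\xi|\rfloor$ otherwise. Let $\Pi_L$ project onto the frequencies whose coordinate levels sum to at most $L$. The corresponding model has $\kappa=\mathrm{df}=O(2^LL^{d-1})$.

**Lemma 4.** *In (T), for $L\ge2$ and uniformly over $\mathcal B$,*

$$\|(I-\Pi_L)\mathbf s_t\|\le Ct^{-1/2}L^C2^{-sL/d_*}.$$

*Proof.* For $s>1/2$, this follows from $\|\mathbf s_t\|_{H^s_{\rm mix}}\le Ct^{-1/2}$, proved in [A, Proposition J.1].

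For $s<1/2$, define $q$ by $1/q=1/2-s$. For $s=1/2$, take $q=L$. The embedding $H^s(\mathbb T)\subset L^q(\mathbb T)$ has norm $O(1)$ in the first case and $O(\sqrt L)$ in the second. Put

$$\alpha=\frac1{1+2(d-1)/q}.$$

For nonempty $A\subset\{1,\dots,d\}$, let $\Delta^A$ be the mixed first difference with increments $(h_r)_{r\in A}$. Let $\|\cdot\|_{[A]}$ be the iterated Lebesgue norm, in a fixed coordinate order, with exponent $2$ on $A$ and exponent $q$ elsewhere.

By Minkowski's inequality, moving the $L^q$ integrations inside can only increase this norm. Apply the one-dimensional embedding in each coordinate outside $A$, followed by Parseval's identity. This gives

$$\|\Delta^Ag\|_{[A]}\le CL^C\|g\|_{H^s_{\rm mix}}\prod_{r\in A}|h_r|^s.\tag{12}$$

Now apply the discrete product rule and the identity

$$\Delta^{\{r\}}(1/p_t)=-\frac{\Delta^{\{r\}}p_t}{p_t\,(p_t+\Delta^{\{r\}}p_t)}$$

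repeatedly. They bound $|\Delta^A(F_t/p_t)|$ by a constant times a finite sum of products $\prod_{l=1}^j|\Delta^{A_l}g_l|$. Here $A_1,\dots,A_j$ partition $A$, and each $g_l$ is a translate of $p_t$ or of a component of $F_t$.

Every factor is uniformly bounded, so we may replace it by a constant times its $\alpha$th power. Hölder's inequality, applied one coordinate at a time, gives

$$\int\prod_l|\Delta^{A_l}g_l|^{2\alpha}\le\prod_l\|\Delta^{A_l}g_l\|_{[A_l]}^{2\alpha}.$$

To check the exponents, note that a coordinate in $A$ requires $2\alpha(\frac12+\frac{j-1}q)\le1$, which holds since $j\le d$. A coordinate outside $A$ requires $2\alpha j/q\le1$, which holds since then $j\le d-1$.

By (12),

$$\|\Delta^A(F_t/p_t)\|\le CL^C\prod_{r\in A}|h_r|^{s\alpha}.$$

For a dyadic Fourier block with levels $(j_r)$, take $A=\{r:j_r>0\}$ and $h_r=2^{-j_r-1}$. The multiplier of $\Delta^A$ is bounded below in modulus on this block. The block therefore has norm at most $CL^C2^{-s\alpha\sum_rj_r}$.

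Sum the squares over $\sum_rj_r>L$. Finally, $\alpha=1/d_*$ for $s<1/2$, and $\alpha=1-O(1/L)$ for $s=1/2$. ∎

Insert Lemma 4 into (11). For the population bound, take the largest $L$ with $\mathrm{df}\le m$. For the empirical bound, take $2^L\asymp n^{d_*/(2s+d_*)}$, which is admissible. This proves Theorem 5 in (T).

### F.3 Linear approximation under Gaussian noising

Take the grid cubes $I$ of side $h$ for which $a_I:=\max_I\pi\ge h^s$. There are $\widetilde O(h^{-d})$ of them, and their complement has mass $\widetilde O(h^s)$. On each of them, $p_t\asymp\pi\asymp a_I$.

Let $\mathcal V$ consist of the fields that are polynomials of degree at most $C\log(1/h)$ on each such cube and vanish elsewhere. The Legendre basis gives

$$\mathrm{df}=\widetilde O(h^{-d}),\qquad\kappa=\widetilde O(h^{-d-s}).$$

By the isotropic $H^s$ bounds, there are piecewise polynomials $\tilde p,\tilde F$ of fixed degree whose local errors

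$$\beta_I=\int_I\big(|p_t-\tilde p|+|F_t-\tilde F|\big)\,dx$$

sum to $\widetilde O(h^s)$. Fix a small constant $c>0$.

If $\beta_I>ca_I|I|$, approximate $F_t/p_t$ by zero on $I$. The weighted squared error is at most $Ca_I|I|\le C'\beta_I$.

Otherwise, equivalence of norms for polynomials bounds $\tilde p$ and $\tilde F$ by $Ca_I$, and their gradients by $Ca_I/h$. It follows that $\tilde p\gtrsim a_I$ throughout $I$. Indeed, a smaller value would force a discrepancy of order $a_I$ on a fixed fraction of $I$, which is impossible for small $c$. Hence

$$\int_I|\tilde F/\tilde p-F_t/p_t|^2dp_t\le C\beta_I.$$

A geometric series for $1/\tilde p$ approximates $\tilde F/\tilde p$ within $h^s$ by a polynomial of degree $O(\log(1/h))$.

The approximation term in (11) is therefore $\widetilde O(h^s)$. For the population bound, choose $h^{-d}=m/\log^Cm$. For the empirical bound, choose $h^{-d-s}=n/\log^Cn$, which is admissible for large $C$. This proves Theorem 5 in (G). ∎

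### F.4 Proof of Proposition 1

Work on the torus in (T), and on $[-\log m,\log m]^d$ in (G). By the mixed-norm bounds of Appendix F.1, there are hyperbolic-cross trigonometric polynomials $\tilde p,\tilde F$ with $\widetilde O(m)$ terms that approximate $p_t,F_t$ within $\widetilde O(m^{-s})$ in $L^2(dx)$.

Put $p^+=\max(\tilde p,m^{-s})$. Let $v$ be $\tilde F/p^+$, clipped coordinatewise at the uniform bound for $F_t/p_t$. Clipping does not increase the error, so

$$p^+|v-F_t/p_t|\le|\tilde F-F_t|+C|p^+-p_t|.$$

Since $|v-F_t/p_t|$ is bounded, it follows that

$$p_t|v-F_t/p_t|\le C\big(|\tilde F-F_t|+|\tilde p-p_t|+m^{-s}\big).$$

In (T), square this inequality and use $p_t\ge\underline p$. The weighted squared error is $\widetilde O(m^{-2s})$. In (G), integrate it and use the boundedness of $|v-F_t/p_t|$ again. The weighted squared error is $\widetilde O(m^{-s})$, and the mass outside the box is negligible.

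ReLU networks compute maxima and clipping exactly. They approximate products, cosines and reciprocals, on polynomially bounded ranges and to inverse-polynomial accuracy, with polylogarithmically many weights of polynomial size (Yarotsky, 2017; Elbrächter et al., 2021; Oko et al., 2023). For the reciprocal, the input here is at least $m^{-s}$.

Thus $v$ is approximated to negligible error by a clipped network with $\widetilde O(m)$ nonzero weights and polylogarithmic depth. Rounding the weights to polylogarithmically many bits gives a finite, uniformly bounded class $\mathcal F$ with $\log|\mathcal F|=\widetilde O(m)$. This class does not depend on $p$ or $t$.

At each level, regress $\sqrt t\,U_{i,t}$ on $Y_{i,t}$ over $\mathcal F$, and divide the fit by $\sqrt t$. The regression noise is uniformly sub-Gaussian. Bernstein's inequality and a union bound show that the expected squared regression error is at most twice the best error in $\mathcal F$, plus $C\log|\mathcal F|/n$.

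Lemma 1 now gives risk $\widetilde O(m^{-2s}+m/n)$ in (T) and $\widetilde O(m^{-s}+m/n)$ in (G). Choose $m=n^{1/(2s+1)}$ and $m=n^{1/(s+1)}$, respectively. ∎
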